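# A short proof that parity inequalities induce facets of the maximum benefit Chinese postman polytope

Claude

*Autonomous unpublished manuscript*

**Abstract** Corberán, Plana, Rodríguez-Chía and Sanchis proved that a parity inequality induces a facet of the Maximum Benefit Chinese Postman polytope when the graph is 3-edge connected and both shores of the cut are 2-edge connected. We give a short proof of this theorem that rests on one lemma and uses no tool beyond Menger's theorem. The same lemma gives the dimension of the polytope and, under explicit connectivity assumptions, the facets induced by bounds and by connectivity, K-C and p-connectivity inequalities.

**Keywords** Maximum benefit Chinese postman problem · Parity inequalities · Facets · Switching

**Mathematics Subject Classification** 90C57 · 90C27

## 1 Introduction

This paper simplifies the polyhedral analysis of the undirected Maximum Benefit Chinese Postman Problem (MBCPP). An instance consists of a connected graph $G=(V,E)$, a depot $1\in V$, and a net benefit for each successive traversal of each edge. One seeks a closed walk through the depot whose total net benefit is as large as possible.

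Malandraki and Daskin [10] introduced the problem on directed graphs, and Pearn and Wang [11] gave a heuristic for undirected graphs. Aráoz et al. [1, 2] studied the prize-collecting special case. The MBCPP polytope was introduced by Corberán, Plana, Rodríguez-Chía and Sanchis [5], who based a branch-and-cut algorithm on several families of its facets. Related polyhedra for the Rural Postman Problem are treated in [6, 7, 9].

We take as the main theorem of [5] its Theorem 9: *if $G$ is 3-edge connected and both shores of a cut are 2-edge connected, then every parity inequality of that cut is facet-inducing.* These inequalities derive from the cocircuit inequalities of Barahona and Grötschel [3], whose work on binary matroids contains the corresponding result for the Eulerian subgraph polytope (see also [4]). We do not use that result.

The proof in [5] eliminates the coefficients of an edge by comparing four tours obtained from two edge-disjoint paths, one of them inside a shore. We keep this idea. We also use the switching operation of [3], which has been applied to routing polytopes in [12]. Our contribution is to remove the three constructions that make up most of the original proof.

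- In [5], the two paths are obtained by a case analysis in which three paths are cut and spliced. Here they come from one application of Menger's theorem, with the opposite shore shrunk to a vertex of capacity one.
- In [5], two types of tight tours are built from T-joins, reconnected, and repaired when an edge is used three times. Here we start from one family of tours that traverse every edge, so that nothing needs repair.
- In [5], three further cases arise from the way a path crosses the cut. Here the tours are indexed by the edges of the cut, and a path crossing at $g$ and $h$ simply calls for the tours with indices $g$ and $h$.

We also reprove the other facet theorems of [5]. This includes the one for K-C inequalities, whose proof is omitted there. For p-connectivity inequalities we weaken one hypothesis and add one that is missing from the printed statement (see Note 2). No result of [5] is assumed.

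Section 2 gives the formulation and notation. Section 3 contains the lemma, the dimension of the polytope and the basic facets. Section 4 deals with parity, K-C and p-connectivity inequalities, and Sect. 5 concludes. The main theorem is Theorem 4, and its proof needs only Sect. 2, Lemma 1 and Theorem 1.

## 2 Problem formulation

Graphs have no loops but may have parallel edges, and two parallel edges form a cycle. A one-vertex graph counts as $k$-edge connected for every $k$. For $S\subseteq V$, we write $G(S)$ for the induced subgraph, $E(S)$ for its edge set, and $\delta(S)$ for the set of edges leaving $S$. The sets $S$ and $V\setminus S$ are the *shores* of $\delta(S)$. The edges between disjoint sets $S$ and $S'$ form $(S:S')$. We put $x(F)=\sum_{e\in F}x_e$ and denote symmetric difference by $\triangle$.

In the formulation of [5], $x_e$ and $y_e$ indicate a first and a second traversal of $e$. A *tour* is a vector $T=(x,y)$ such that

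$$(x+y)(\delta(i))\equiv 0 \pmod 2\qquad \forall i\in V, \tag{1}$$

$$(x+y)(\delta(S))\ge 2x_f\qquad \forall S\subseteq V\setminus\{1\},\ \forall f\in E(S), \tag{2}$$

$$x_e\ge y_e\qquad \forall e\in E, \tag{3}$$

$$x_e,y_e\in\{0,1\}\qquad \forall e\in E. \tag{4}$$

An edge is *single* or *double* in $T$ if it is traversed once or twice, respectively. The set $Z(T)$ of single edges has incidence vector $z=x-y$. To *delete* a double edge is to remove both of its traversals.

Call an edge set *Eulerian* if it has even degree at every vertex; it need not be connected. Eulerian sets are closed under $\triangle$ and meet every cut in an even number of edges. Constraints (1) and (2) say that $Z(T)$ is Eulerian and that the traversed edges, together with the depot, form a connected graph. We use three elementary constructions.

**(a)** If $Z$ is Eulerian, traversing the edges of $Z$ once and all other edges twice gives a tour, denoted by $T(Z)$.

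**(b)** If a tour traverses every edge of an Eulerian set $C$, replacing $y_e$ by $1-y_e$ for all $e\in C$ gives a tour with the same $x$. This is called *switching along $C$*.

**(c)** If $G(S)$ and $G(V\setminus S)$ are connected and $Q\subseteq\delta(S)$ has even cardinality, some Eulerian set meets $\delta(S)$ exactly in $Q$. To find it, pair up the edges of $Q$, close each pair to a cycle with a path in each shore, and take the symmetric difference of these cycles.

We also need the following form of Menger's theorem. It is the integral max-flow min-cut theorem [8] with capacity one on every edge and, for the second sentence, on the vertex $w$.

**(M)** *If two vertices $u,v$ cannot be separated by removing one edge, they are joined by two edge-disjoint paths. If they cannot be separated by removing a given third vertex $w$ either, the paths can be chosen so that one of them avoids $w$.*

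## 3 MBCPP polyhedron

Let MBCPP($G$) be the convex hull of the tours. A tour is *tight* for an inequality if it satisfies it with equality.

**Lemma 1** *Let $G$ be 3-edge connected, let $X\subseteq V$ with $G(X)$ 2-edge connected, and let $\alpha x+\beta y\ge\gamma$ be an inequality with $\beta_e=0$ for all $e\in E(X)$. Assume that*

> $(*)$ *for every $Q\subseteq\delta(X)$ with $|Q|\in\{0,2\}$ there are tight tours $T,T'$, possibly equal, that traverse every edge of $E(X)$ and satisfy $(Z(T)\triangle Z(T'))\cap\delta(X)=Q$.*

*If $ax+by$ is constant on the tight tours, then every $e\in E(X)$ has $b_e=0$, and also $a_e=0$ if $\alpha_e=0$. When $G(X)$ is 3-edge connected, $(*)$ is needed only for $Q=\emptyset$.*

*Proof* Let $e=(u,v)\in E(X)$. Shrink $V\setminus X$, if it is nonempty, to a vertex $w$, and remove $e$. No edge separates $u$ from $v$, since $G$ is 3-edge connected. Neither does $w$, since $G(X)-e$ is connected. Adding $e$ to the two paths given by (M), we get cycles $C\subseteq E(X)$ and $C'\subseteq E(X)\cup\delta(X)$ of the shrunk graph with

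$$C\cap C'=\{e\}.$$

The set $Q=C'\cap\delta(X)$ has 0 or 2 edges. If $G(X)$ is 3-edge connected, we take both paths in $G(X)$, so that $Q=\emptyset$.

Take $T,T'$ as in $(*)$, and note that switching inside $E(X)$ preserves tightness. The set $Z(T)\triangle Z(T')\triangle C'$ has even degree at every vertex of $X$ and avoids $\delta(X)$, so its part in $E(X)$ is Eulerian. Switch $T'$ along this part. Now $T=(x,y)$ and $T'=(x',y')$ differ within $E(X)$ exactly on the edges of $C'$, and hence within $C$ exactly at $e$.

Switching either tour along $C$ leaves $ax+by$ unchanged, so

$$\sum_{f\in C}b_f(1-2y_f)=0=\sum_{f\in C}b_f(1-2y'_f).$$

Subtracting gives $b_e=0$. Finally, $e$ is double in one of $T,T'$. Deleting it leaves a tour, because $C\setminus\{e\}$ still joins $u$ and $v$. If $\alpha_e=0$, this tour is tight, and so $a_e=0$. □

**Theorem 1** *MBCPP($G$) has dimension $2|E|$ if and only if $G$ is 3-edge connected.*

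*Proof* If $G$ is 3-edge connected, apply Lemma 1 to the inequality $0\ge0$, with $X=V$ and $T=T'=T(\emptyset)$. It shows that only the zero form is constant on all tours. Otherwise $G$ has a cut $\{e\}$ or $\{e,f\}$, and all tours satisfy $z_e=0$ or $z_e=z_f$, respectively. □

From now on, **$G$ is 3-edge connected**. By Theorem 1, a valid inequality $\alpha x+\beta y\ge\gamma$ with $(\alpha,\beta)\ne0$ and at least one tight tour is facet-inducing exactly when every form $ax+by$ that is constant on the tight tours is a multiple of $\alpha x+\beta y$. In each proof below, $ax+by$ denotes an arbitrary form that is constant on the tight tours.

**Theorem 2** *For every edge $f$, the inequalities $x_f\le1$ and $y_f\ge0$ are facet-inducing. The inequality $x_f\ge y_f$ is facet-inducing if and only if $G-f$ is 3-edge connected.*

*Proof* For $x_f\le1$, Lemma 1 with $X=V$ and $T=T'=T(\emptyset)$ shows that all coefficients other than $a_f$ vanish.

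For $y_f\ge0$, we may add a multiple of $y_f$ to the form and assume $b_f=-a_f$. The tour that doubles $E\setminus\{f\}$ remains a tight tour when any one of its edges is deleted. Hence $b=-a$ and the form is $az$. Every Eulerian set $Z$ is the set of single edges of a tight tour, namely $T(Z)$ with $f$ deleted if it is double. Thus $az$ is constant on all tours, and $a=0$ by Theorem 1.

For $x_f\ge y_f$, all tours of $G-f$ are tight. If $G-f$ is 3-edge connected, Theorem 1 shows that only $a_f$ and $b_f$ can be nonzero, and comparing $T(\emptyset)$ with the zero tour gives $a_f+b_f=0$. Otherwise $G$ has a cut $\{f,g,h\}$, and all tight tours satisfy the additional equation $z_g=z_h$. □

**Theorem 3** *A connectivity inequality (2) is facet-inducing if $G(S)$ and $G(V\setminus S)$ are 2-edge connected.*

*Proof* Consider tours that traverse every edge outside $\delta(S)$. One of them crosses the cut only on a prescribed double edge $g$. By (c), another crosses it only on two prescribed single edges $g,h$. These tours are tight and give $(*)$ for both shores. By Lemma 1, the only coefficient outside $\delta(S)$ that can be nonzero is $a_f$.

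The zero tour is also tight, so $a_g+b_g=a_g+a_h=-a_f$ for all distinct $g,h\in\delta(S)$. Since $|\delta(S)|\ge3$, it follows that $a_g=b_g=-a_f/2$ for every $g\in\delta(S)$. □

## 4 Other inequalities

We now prove the main theorem and then treat the two remaining families of [5].

### 4.1 Parity inequalities

Let $\emptyset\ne S\subsetneq V$, let $D=\delta(S)$, and let $F\subseteq D$ with $|F|$ odd. The associated *parity inequality* is

$$(x-y)(D\setminus F)-(x-y)(F)\ge 1-|F|. \tag{5}$$

**Theorem 4** *Inequality (5) is valid for MBCPP($G$). It is facet-inducing if $G$ is 3-edge connected and $G(S)$ and $G(V\setminus S)$ are 2-edge connected.*

*Proof* For a tour whose set of single edges is $Z$, inequality (5) reads

$$|(Z\cap D)\triangle F|\ge1.$$

This holds because $|Z\cap D|$ is even and $|F|$ is odd.

For each $g\in D$, use (c) to choose an Eulerian set $Z_g$ with $Z_g\cap D=F\triangle\{g\}$. The tours $T_g=T(Z_g)$ are tight and traverse every edge. For $g\ne h$, the sets $Z_g$ and $Z_h$ differ on $D$ exactly in $\{g,h\}$. So $(*)$ holds for both shores. If $ax+by=c$ on all tight tours, Lemma 1 therefore gives $a_e=b_e=0$ for all $e\notin D$.

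Each $e\in D$ is double in some $T_g$: take $g=e$ if $e\in F$, and any $g\ne e$ otherwise. Deleting $e$ leaves a tight tour, since $G-e$ is connected. Hence $b_e=-a_e$, and $ax+by=\sum_{e\in D}a_ez_e$.

Evaluating at $T_g$ now gives $a(F\triangle\{g\})=c$. With $\lambda=c-a(F)$, this says that $a_g=\lambda$ for $g\in D\setminus F$ and $a_g=-\lambda$ for $g\in F$. Thus $ax+by$ is $\lambda$ times the left-hand side of (5). □

**Note 1** For 3-edge connected $G$, the condition on the shores is also necessary, in agreement with the chord condition of [3]. Suppose that a shore splits into nonempty sets $S_1,S_2$ with $|(S_1:S_2)|\le1$. Both sets $D_i=D\cap\delta(S_i)$ are nonempty, and we may assume that $|F\cap D_2|$ is even. On a tight tour, the numbers $|(Z\triangle F)\cap D_2|$ and $z(S_1:S_2)$ lie in $\{0,1\}$ and have the same parity, so they are equal. This is a linear equation that involves $D_2$ but not $D_1$. Hence (5) is not facet-inducing.

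### 4.2 K-C inequalities

The last two families are defined by a partition of $V$. As is customary (see, e.g., [7]), we work in the graph $H$ obtained by shrinking each class to a node. The depot of $H$ is the class containing vertex 1, and it always counts as visited. Every tour of $G$ projects to a tour of $H$.

Conversely, if the classes induce connected subgraphs, every tour of $H$ *lifts* to a tour of $G$ that traverses all edges in the visited classes and none in the others. Indeed, in a visited class $X$, an even number of vertices meet an odd number of single edges of $\delta(X)$. Join these vertices in pairs by paths in $G(X)$, traverse the symmetric difference of the paths once, and double the rest of $E(X)$. In the facet proofs, a tour of $H$ stands for any such lift.

We use two standard properties of a 2-connected graph. First, every node is a leaf of some spanning tree. Second, if all spanning trees have the same weight, then so do all edges, because any two edges lie on a common cycle and can therefore be exchanged in a suitable spanning tree.

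Let $M_0,\dots,M_K$, with $K\ge3$, be a partition of $V$. Put $R=(M_0:M_K)$, and let $F\subseteq R$ with $|F|$ even. The edges of $H$ outside $R$ are called *links*, and a link $g\in(M_i:M_j)$ has *length* $\ell_g=|j-i|$. The nodes $1,\dots,K-1$ of $H$ are called *inner*. For an inner node $i$, let $\xi_i=1$ if $M_i$ contains the depot, and otherwise let $\xi_i=x_{e_i}$ for a chosen edge $e_i\in E(M_i)$. The two *K-C inequalities* of [5], numbered (8) and (9) there, can be written together as

$$(K-2)\big(z(R\setminus F)-z(F)+|F|\big)+\sum_{g\text{ link}}\big(\ell_gx_g+(2-\ell_g)y_g\big)\ \ge\ 2\sum_{i=1}^{K-1}\xi_i. \tag{6}$$

**Theorem 5** *Let $|F|\ge2$. Then (6) is valid. It is facet-inducing if $G$ and all the graphs $G(M_i)$ are 3-edge connected and $|(M_i:M_{i+1})|\ge2$ for $i=0,\dots,K-1$.*

*Proof* The first term of (6) is $(K-2)q$, where $q=|(Z\cap R)\triangle F|$. A single link contributes its length and a double link contributes 2. If a tour visits $m\le K-1$ inner nodes, the right-hand side is at most $2m$. We check that the left-hand side is at least $2m$.

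- If $q\ge2$, the first term suffices unless $m=K-1$. In that case the links contribute at least the missing 2.
- If $q=1$, the single links contain a path from node $0$ to node $K$. The left-hand side is at least $(K-2)+K$.
- If $q=0$, the single links split into cycles, and a cycle with $k$ edges has length at least $2(k-1)$. Discard one edge of each cycle. The tour visits nodes $0$ and $K$, as $F\ne\emptyset$, so the remaining traversed links join every visited inner node to $0$ or $K$. There are at least $m$ of them, and the links contribute at least $2m$.

For the facet claim, let $H^*$ be obtained from $H-R$ by merging nodes $0$ and $K$. It has a Hamiltonian cycle and so is 2-connected. The following tours of $H$ are tight.

- **(A)** Traverse $F$ once, and double a tree of $H^*$ containing the merged node and the depot.
- **(B)** For some $r\in R$, traverse $F\triangle\{r\}$ and a path $0,1,\dots,K$ once.
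- **(C)** Traverse $F$ once, together with a cycle formed by a link $g\in(M_i:M_j)$, $i<j$, and a path $i,i+1,\dots,j$ avoiding $g$. Attach the other nodes of $H^*$ by $K-1-(j-i)$ double links.

Tour (B) gives $(*)$ with $Q=\emptyset$ for every class. By Lemma 1, all coefficients inside the classes vanish, except possibly the $a_{e_i}$. The spanning trees in (A) show that $a_g+b_g$ is the same for all links. Subtracting a multiple of the form of (6), we may assume that this value is 0. We show that the whole form is then zero.

Let $i$ be an inner node other than the depot. Removing $i$ from a spanning tree in which it is a leaf gives $a_{e_i}=0$. Each $r\in R$ is unused by some tour (A) or (B), and doubling it preserves tightness, so $a_r+b_r=0$. The form is therefore $az$, and by (A) its constant value is $a(F)$.

Two parallel links $g,h$ of length one satisfy $a_g=a_h$ by (B) and $a_g+a_h=0$ by (C). So $a$ vanishes on the links of length one, then on all links by (C), and finally on $R$ by (B). □

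### 4.3 p-connectivity inequalities

Let $S_0,\dots,S_p$ be a partition of $V$ with $1\in S_d$, and choose $e_i\in E(S_i)$ for each $i\ne d$. The *p-connectivity inequality* is

$$(x+y)(\delta(S_0))+2\sum_{1\le r<t\le p}x(S_r:S_t)\ \ge\ 2\sum_{i\ne d}x_{e_i}. \tag{7}$$

**Theorem 6** *Inequality (7) is valid. It is facet-inducing if $G$ is 3-edge connected, $G(S_0),\dots,G(S_p)$ are 2-edge connected, $|(S_0:S_i)|\ge2$ for $i=1,\dots,p$, and $G(V\setminus S_0)$ is connected.*

*Proof* Call the edges of $H$ at node $0$ *spokes*. If a tour visits $m+1$ nodes of $H$, the right-hand side of (7) is at most $2m$. If it avoids node $0$, it uses at least $m$ edges of $H$, each contributing 2. Otherwise, remove node $0$ from the traversed subgraph of $H$. A component with $k$ nodes has at least $k-1$ edges and is met by at least two traversals of spokes, so it contributes at least $2k$. Summing over the components proves validity.

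For $p=1$, the facet claim is Theorem 3. Let $p\ge2$, so that $H$ is 2-connected. Every doubled tree of $H$ containing node $d$ is tight. For each cycle $C$ through node $0$, let $T_C$ traverse $C$ once and attach the other nodes by $p+1-|C|$ double edges. This tour is also tight, since $C$ contributes $2(|C|-1)$.

We check $(*)$ for $X=S_i$. A doubled spanning tree settles $Q=\emptyset$, so let $Q=\{g,h\}$. If $g$ and $h$ are parallel edges of $H-0$, complete them to triangles $C,C'$ with the same two spokes, and take $T_C$ and $T_{C'}$. Otherwise $g$ and $h$ lie on a cycle $C$ through node $0$. For $i=0$, it is obtained by joining their other ends within $H-0$. For $i\ne0$, it is obtained by adding a spoke at each of their other ends that is different from $0$. Take $T_C$ and a doubled spanning tree.

By Lemma 1, all coefficients inside the classes vanish, except possibly the $a_{e_i}$. The doubled spanning trees show that $a_g+b_g$ is the same for all edges of $H$. Subtracting a multiple of the form of (7), we may assume that this value is 0. Removing a leaf $i\ne d$ from a spanning tree gives $a_{e_i}=0$. The form is now $az$, and the tours $T_C$ give $a(C)=0$ for every cycle $C$ through node $0$.

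Two parallel spokes $g,h$ form such a cycle, so $a_g+a_h=0$. They can also replace each other in a triangle, so $a_g=a_h$. Hence $a$ vanishes on all spokes. Every other edge of $H$ forms a triangle with two spokes, so $a=0$. □

**Note 2** Theorem 13 of [5] asks that $G(S_1),\dots,G(S_p)$ be 3-edge connected, and its proof uses the same property for $G(S_0)$. Theorem 6 contains the statement so understood.

Some condition on $G(S_0)$ is needed. Let $S_1$ and $S_2$ induce two copies of $K_4$ joined by one edge, and let $S_0=\{1,v\}$. Let the neighbours of the depot be the vertices of $S_1\cup S_2$, and those of $v$ the vertices of $S_1$. All the printed hypotheses hold. A tour visiting $v$ already contributes at least 4 to the left-hand side of (7) at the vertices $1$ and $v$. To be tight, it must visit $S_2$ with no further contribution. Then both traversals at the depot lead to $S_2$, and $v$ is disconnected from the depot. So no tight tour uses an edge at $v$, and (7) is not facet-inducing.

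## 5 Conclusions

We have given a short proof that, in a 3-edge connected graph, the parity inequalities of a cut with 2-edge connected shores induce facets of the MBCPP polytope. Two cycles that share exactly one edge eliminate the coefficients of that edge inside a shore, and one tour for each edge of the cut determines the remaining coefficients. The first step is isolated in Lemma 1. Under the hypotheses stated above, it also reduces the facet proofs for connectivity, K-C and p-connectivity inequalities to short calculations in a shrunk graph.
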